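\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A Short Proof of Size Control for the Adaptive Test of
Conditional Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{C12} showed that a test of conditional moment inequalities built
from studentized kernel estimates at many bandwidths controls size
asymptotically, uniformly over models, with or without moment selection.
I give a short, self-contained proof of that theorem. Once a little
independent Gaussian noise is added, the vector of estimation errors is
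close in total variation to a certain Gaussian vector, and its bootstrap
counterpart has exactly the law of that vector. No smooth maximum,
coupling theorem, or Gaussian comparison inequality is needed. One
argument covers the randomized and the deterministic test, and for the
latter it replaces $(\log n)^{19}$ by $(\log n)^{6}$ in the original
bandwidth condition.
\end{abstract}

\noindent Keywords: Conditional Moment Inequalities, Bootstrap, Gaussian
Smoothing.

\section{Introduction}

Many partially identified models say only that $E[Y|X]\leq0$, where $Y$
is a known vector function of the data and of a parameter. Tests of such
conditional moment inequalities (CMI) were developed by \citet{AS13} and
\citet{CLR13}, among others. \citet{C12}, henceforth C12, proposed to
reject when the largest of many studentized kernel estimates of $E[Y|X]$
exceeds a simulated critical value.\footnote{A revised version appeared
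as \citet{C18}. The statements and numbering I refer to are those of the
2012 text.} The central result of C12, its Theorem 1, is that this test
controls size uniformly and is not conservative when all inequalities
bind. The difficulty is that the number of estimates grows with $n$ and
no limit distribution is available.

The proof in C12 extends the invariance principle of \citet{Cha05} to
vectors by differentiating a smooth maximum three times. It then uses
eleven lemmas, splits into two cases according to the amount of
randomization, and treats the deterministic test separately. The proof
given here consists of four short lemmas and a quantile argument.

The idea is as follows. Let $Z$ be the vector of standardized estimation
errors, $\Omega$ its covariance matrix, and $Z^{*}\sim N(0,\hat\Omega)$
its bootstrap version. I compare both with
\[
W\sim N(0,\Omega+\sigma^{2}I)
\]
for a small $\sigma$. In the test of C12, an observation falls in at
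most one kernel window per bandwidth. This has two consequences. First,
each observation moves $Z$ very little even in the Euclidean norm, so
$Z$ plus $N(0,\sigma^{2}I)$ noise is close to $W$ in total variation.
Second, $\hat\Omega-\Omega$ is small even in the spectral norm, so
$Z^{*}$ plus $N(0,\sigma^{2}I+\Omega-\hat\Omega)$ noise is well defined
and has exactly the law of $W$. The noise and the studentization are
then removed together, because the maximum of $W$ has a Lipschitz
distribution function.

Two other routes to such a theorem are available today. The standard one
combines a central limit theorem for maxima \citep{CCK13} with Gaussian
comparison and anticoncentration inequalities \citep{CCK15}.
\citet{CCK19} take this route for many moment inequalities with moment
selection, and \citet{CCKK26} and \citet{LM26} give recent sharp forms
of the Gaussian approximation. These tools apply far more widely than my
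argument. Written out in full, however, the standard route needs
derivative and stability bounds for a smoothed maximum, a truncation,
one interpolation for the data, and another for the bootstrap. None of
these steps occurs below.

The second route is closer to mine. It uses the coupling of \citet{Y78}
in the sup norm; see \citet[Chapter 10]{P02}, \citet{BCCF19}, and
\citet{CMU26}. \citet{CFF20} used it to exploit locally supported
weights, and \citet{CMU25} applied it to local polynomial estimators
under a bandwidth condition of the same polynomial order as here. My
Lemma \ref{lem:tv} is the Lindeberg step from the proof of that
coupling. Keeping the noise in the comparison makes the rest of that
proof, namely set enlargements and Strassen's theorem, unnecessary.

The remaining ingredients also have precedents. Lemma \ref{lem:anti}(ii)
is a version of the anticoncentration inequality of \citet{CCK15}, see
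also \citet{N03}, and its proof recasts their monotonicity argument as a
translation. Adding an independent Gaussian vector to reach a prescribed
covariance is a common device; see \citet{AL26} for a recent use. The
treatment of moment selection through a nonrandom set of nearly binding
inequalities is from C12. My contribution is to arrange these ideas
around the single vector $W$, so that the whole proof becomes
elementary.

Section \ref{sec:test} recalls the test, Section \ref{sec:main} states
the assumptions and the theorem, and Section \ref{sec:concl} concludes.
The Appendix gives the proof in full.

\section{The Test}\label{sec:test}

As in C12, the design points $X_{1},\dots,X_{n}\in\R^{d}$ are treated as
nonrandom. We observe $Y_{j}=f(X_{j})+\varepsilon_{j}\in\R^{p}$, where
$\varepsilon_{j}$ has mean zero and covariance matrix $\Sigma_{j}$,
possibly singular. The dimensions $d$ and $p$ are fixed. The null
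hypothesis is that $f(X_{j})\leq0$ componentwise for all $j$. Let
$\hat\Sigma_{j}$ be a symmetric positive semidefinite estimator of
$\Sigma_{j}$.

\subsection{The Test Statistic}

Fix $h_{\max}>0$ and $a\in(0,1)$. Let $H$ be the set of bandwidths
$h_{\max}a^{\ell}$, $\ell=0,1,\dots$, that are at least
$h_{\min}=h_{\min,n}\leq h_{\max}$. For each $h\in H$, let
$I_{h}\subset\{1,\dots,n\}$ be a nonempty, nonrandom set of test points,
and put $S=\{(i,m,h):h\in H,\ i\in I_{h},\ 1\leq m\leq p\}$. Given a
kernel $K$, define for $s=(i,m,h)\in S$
\[
K_{sj}=K\Big(\frac{X_{i}-X_{j}}{h}\Big),\qquad
w_{sj}=\frac{K_{sj}}{\sum_{\ell}K_{s\ell}},\qquad
\hat f_{s}=\sum_{j}w_{sj}Y_{j,m}.
\]
The estimate $\hat f_{s}$ has mean $f_{s}=\sum_{j}w_{sj}f_{m}(X_{j})$
and variance $V_{s}^{2}=\sum_{j}w_{sj}^{2}\Sigma_{j,mm}$. Define
$\hat V_{s}$ in the same way from $\hat\Sigma_{j}$. The statistic is
\[
\hat T=\max_{s\in S}\hat f_{s}/\hat V_{s}.
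\]
The event that some $\hat V_{s}$ is zero will have vanishing
probability, and the test may be defined arbitrarily there.

\subsection{Critical Values}

Fix a level $\alpha\in(0,1/2]$.\footnote{C12 displays no range for
$\alpha$, but its proof applies its Lemma 10 with $\nu_{n}=\alpha$,
which requires $\alpha<1/2$. For the plug-in test, my proof works for
every $\alpha\in(0,1)$.} Let $\gamma=\gamma_{n}\in(0,\alpha/2)$ and
$\beta=\beta_{n}\geq0$. Let $g_{0}$ be a fixed nonincreasing Lipschitz
function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$; the
thrice differentiable function in C12 is of this kind. To express the
randomization, take a random variable $\xi\in[0,1]$, independent of
everything else, with $P\{\xi\geq x\}=g_{0}(x)$. For $x\in\R^{S}$ and
nonempty $D\subset S$, write
\[
T_{D}(x)=\max_{s\in D}x_{s}-\beta\xi .
\]

Given the data, draw independent $\tilde Y_{j}\sim N(0,\hat\Sigma_{j})$
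and set $\hat Z_{s}^{*}=\sum_{j}w_{sj}\tilde Y_{j,m}/\hat V_{s}$. Let
$P^{*}$ denote probability conditional on the data. Each
$\hat Z_{s}^{*}$ is standard normal under $P^{*}$. For
$\lambda\in(0,1)$, define $c_{D}(\lambda)$ by
\begin{equation}\label{eq:c}
P^{*}\{T_{D}(\hat Z^{*})\leq c_{D}(\lambda)\}=\lambda .
\end{equation}
There is exactly one solution, since $T_{D}(\hat Z^{*})$ has no atoms
and its support is a line or a half-line. Enlarging $D$ cannot decrease
$c_{D}(\lambda)$. For $\beta>0$, (\ref{eq:c}) reads
$E^{*}[g_{0}((\max_{D}\hat Z_{s}^{*}-c_{D}(\lambda))/\beta)]=\lambda$.
This is the definition in C12, with simulation error ignored as it is in
the proofs there.

The plug-in (PIA) and refined moment selection (RMS) critical values are
\[
c^{PIA}=c_{S}(1-\alpha),\qquad c^{RMS}=c_{S^{RMS}}(1-\alpha+2\gamma),
\]
where
\[
S^{RMS}=\{s\in S:\ \hat f_{s}/\hat V_{s}>-2(c_{S}(1-\gamma)+\beta)\}.
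\]
If $S^{RMS}$ is empty, set $c^{RMS}=0$. For $Q=PIA$ or $RMS$, the test
accepts when $\hat T-\beta\xi\leq c^{Q}$. Given the data, it accepts
with probability $g_{1-\alpha}^{Q}(\hat T)$, where
$g_{1-\alpha}^{Q}(x)=g_{0}((x-c^{Q})/\beta)$ if $\beta>0$ (the
randomized test) and $g_{1-\alpha}^{Q}(x)=1\{x\leq c^{Q}\}$ if $\beta=0$
(the deterministic test).

\section{The Main Results}\label{sec:main}

\subsection{Assumptions}\label{sub:ass}

A model consists of $f$ and the law of the disturbances. Let $\cG$ be a
class of models for which the following assumptions hold uniformly, and
let $\cG_{0}$ consist of those that satisfy the null hypothesis. The
letter $C$ denotes positive constants that depend neither on $n$ nor on
the model. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector
and the spectral norm of a matrix.

\begin{assumption}\label{a:design}
For each $h\in H$ and $i\in I_{h}$, (i) at least $nh^{d}/C$ indices $j$
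satisfy $\|X_{j}-X_{i}\|\leq h/2$, and (ii) $\|X_{i}-X_{i'}\|>2h$ for
every other $i'\in I_{h}$.
\end{assumption}

Part (i) is the lower bound of Assumption 1(iii) in C12, in the form in
which it is used. It is written there for radius $h$ and applied, in
Lemma 7, at radius $h/2$. Without this reading, a window could put all
its weight on one observation. Part (ii) is contained in Assumption 8 of
C12.

\begin{assumption}\label{a:dist}
The $\varepsilon_{j}$ are independent, with
$E|\varepsilon_{j,m}|^{3}\leq C$ and $\Sigma_{j,mm}\geq1/C$ for all $j$
and $m$.
\end{assumption}

\begin{assumption}\label{a:var}
$\max_{j}\|\hat\Sigma_{j}-\Sigma_{j}\|=o_{p}(n^{-\kappa})$ for some
$\kappa>0$.
\end{assumption}

\begin{assumption}\label{a:kernel}
$0\leq K\leq1$, $K(x)=0$ if $\|x\|>1$, and $K(x)\geq1/C$ if
$\|x\|\leq1/2$.
\end{assumption}

These three conditions are implied by Assumptions 2, 5, and 6 of C12,
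respectively.

\begin{assumption}\label{a:rate}
$\beta\leq C$ and $L^{6}(\log n)^{3}/(nh_{\min}^{3d})\to0$, where
$L=\min\{1/\beta,\sqrt{\log n}\}$ and $1/0=\infty$.
\end{assumption}

For $\beta>0$, Assumption 7 of C12 requires $\beta\leq C$ and
$(\log n)^{4}/(\beta^{10}nh_{\min}^{3d})\to0$. This implies Assumption
\ref{a:rate}, because $L^{6}\leq\beta^{-6}\leq C\beta^{-10}$.

\subsection{Size Properties of the Test}

By the comparisons just made, the following result contains Theorem 1 of
C12.

\begin{thm}\label{thm:size}
Under Assumptions \ref{a:design}--\ref{a:rate}, both $Q=PIA$ and $Q=RMS$
satisfy
\[
\inf_{\cG_{0}}E[g_{1-\alpha}^{Q}(\hat T)]\geq1-\alpha+o(1).
\]
Moreover,
\[
\sup_{\cG_{0},\,f\equiv0}
\big|E[g_{1-\alpha}^{Q}(\hat T)]-(1-\alpha)\big|\to0
\]
for $Q=PIA$, and also for $Q=RMS$ if $\gamma_{n}\to0$.
\end{thm}

The special case $\beta=0$, in which $L=\sqrt{\log n}$, is

\begin{cor}
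Under Assumptions \ref{a:design}--\ref{a:kernel}, the conclusions of
Theorem \ref{thm:size} hold for the deterministic test whenever
$(\log n)^{6}/(nh_{\min}^{3d})\to0$.
\end{cor}

Corollary 1 of C12 has the exponent $19$ in place of $6$.

\section{Conclusions}\label{sec:concl}

The size theorem of C12 follows from comparing the data and the
bootstrap with one slightly inflated Gaussian vector. The argument is
short because it uses two features of that theorem: windows with a
common bandwidth are disjoint, and $nh_{\min}^{3d}$ is large. For
heavily overlapping windows or much smaller bandwidths, the general
high-dimensional limit theorems remain the appropriate tools.

\appendix

\section{Appendix}

Sections \ref{sub:inv} and \ref{sub:anti} prove two general facts.
Section \ref{sub:prelim} applies them to the kernel estimates, and
Section \ref{sub:proof} deduces the theorem. Throughout, $n$ is large
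and all bounds are uniform over $\cG$. For random vectors $U$ and $U'$,
let $d_{TV}(U,U')=\sup_{B}|P\{U\in B\}-P\{U'\in B\}|$, where $B$ ranges
over Borel sets.

\subsection{Invariance Principle}\label{sub:inv}

\begin{lem}\label{lem:tv}
Let $U_{1},\dots,U_{n},G_{1},\dots,G_{n},\zeta$ be independent centered
random vectors in $\R^{N}$ with finite third moments. Suppose that
$U_{j}$ and $G_{j}$ have the same covariance matrix and that
$\zeta\sim N(0,I)$. Then for $\sigma>0$,
\[
d_{TV}\Big(\sum_{j}U_{j}+\sigma\zeta,\ \sum_{j}G_{j}+\sigma\zeta\Big)
\leq\sigma^{-3}\sum_{j}\big(E\|U_{j}\|^{3}+E\|G_{j}\|^{3}\big).
\]
\end{lem}

\begin{proof}
Fix a Borel set $B$. The function $\psi(x)=P\{x+\sigma\zeta\in B\}$ is
smooth with bounded derivatives. Differentiating the Gaussian density
shows that its third derivative along a unit vector $e$ is
$\sigma^{-3}E[(\nu^{3}-3\nu)1\{x+\sigma\zeta\in B\}]$, where
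$\nu=e^{T}\zeta\sim N(0,1)$. This is at most $\sqrt{6}\,\sigma^{-3}$ in
absolute value, so
\[
\big|\psi(x+y)-\psi(x)-y^{T}\nabla\psi(x)
-\tfrac12y^{T}\nabla^{2}\psi(x)y\big|\leq\sigma^{-3}\|y\|^{3}.
\]
Apply this at $x=\sum_{\ell<j}U_{\ell}+\sum_{\ell>j}G_{\ell}$, first
with $y=U_{j}$ and then with $y=G_{j}$. The two Taylor polynomials have
equal expectations, by independence and the matching moments. Hence
\[
|E\psi(x+U_{j})-E\psi(x+G_{j})|
\leq\sigma^{-3}\big(E\|U_{j}\|^{3}+E\|G_{j}\|^{3}\big).
\]
Summed over $j$, the differences on the left telescope to
$E\psi(\sum U_{j})-E\psi(\sum G_{j})$.
\end{proof}

\subsection{Anticoncentration Inequality}\label{sub:anti}

\begin{lem}\label{lem:anti}
Let $W\sim N(0,\Gamma)$ in $\R^{N}$ and $M=\max_{s}W_{s}$.
(i) If $\Gamma_{ss}\leq v$ for all $s$, then
$E\|W\|_{\infty}\leq\sqrt{2v\log(2N)}$.
(ii) If $\Gamma$ is nonsingular and $\Gamma_{ss}=v\geq1$ for all $s$,
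then the distribution function of $M$ is Lipschitz with constant $E|M|$.
\end{lem}

\begin{proof}
(i) Jensen's inequality gives
$\exp(uE\|W\|_{\infty})\leq2N\exp(u^{2}v/2)$ for $u>0$. Take logarithms
and optimize over $u$.

(ii) Let $B_{s}(t)=\{x:x_{s}>t\text{ and }x_{s}>x_{r}\text{ for all }
r\neq s\}$, and let $\theta$ be the $s$th column of $\Gamma/v$. Then
$\theta_{s}=1$ and $\theta_{r}\leq1$ for all $r$, so
$B_{s}(t)+u\theta\subset B_{s}(t+u)$ for $u>0$. The density $\varphi$ of
$W$ satisfies $\varphi(x+u\theta)=\varphi(x)e^{-(ux_{s}+u^{2}/2)/v}$.
Therefore
\[
P\{W\in B_{s}(t+u)\}\geq
E\big[e^{-(uM+u^{2}/2)/v}\,1\{W\in B_{s}(t)\}\big].
\]
Ties have probability zero, so summing over $s$ and using
$e^{-y}\geq1-|y|$ gives
\[
P\{M>t+u\}\geq P\{M>t\}-uE|M|-u^{2}/2 .
\]
To remove the term $u^{2}/2$, apply this bound to $\ell$ equal pieces of
$[t,t+u]$ and let $\ell\to\infty$.
\end{proof}

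\subsection{Preliminary Technical Results}\label{sub:prelim}

By Assumption \ref{a:rate}, $L\geq1/C$ and $nh_{\min}^{3d}\to\infty$.
Hence $|H|\leq C\log n$ and $\log(2|S|)\leq C\log n$. Let $A_{j}$ be the
$|S|\times p$ matrix whose row $s=(i,m,h)$ has the entry
$b_{sj}=w_{sj}/V_{s}$ in column $m$ and zeros elsewhere. Put
\[
Z=\sum_{j}A_{j}\varepsilon_{j},\quad
Z^{*}=\sum_{j}A_{j}\tilde Y_{j},\quad
\Omega=\sum_{j}A_{j}\Sigma_{j}A_{j}^{T},\quad
\hat\Omega=\sum_{j}A_{j}\hat\Sigma_{j}A_{j}^{T}.
\]
Then $Z$ has covariance matrix $\Omega$, and $Z^{*}\sim N(0,\hat\Omega)$
under $P^{*}$. Write $r_{s}=V_{s}/\hat V_{s}$ and
$\hat Z_{s}=r_{s}Z_{s}$, so that
\[
\hat f_{s}/\hat V_{s}=\hat Z_{s}+f_{s}/\hat V_{s},\qquad
\hat Z_{s}^{*}=r_{s}Z_{s}^{*},\qquad
\Omega_{ss}=1,\qquad\hat\Omega_{ss}=r_{s}^{-2}.
\]

\begin{lem}\label{lem:weights}
$\|A_{j}\|^{2}\leq C/(nh_{\min}^{d})$ and
$\|\hat\Omega-\Omega\|=o_{p}(n^{-\kappa}\log n)$.
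\end{lem}

\begin{proof}
Since $b_{sj}^{2}=K_{sj}^{2}/\sum_{\ell}K_{s\ell}^{2}\Sigma_{\ell,mm}$,
Assumptions \ref{a:design}(i), \ref{a:dist}, and \ref{a:kernel} give
$b_{sj}^{2}\leq C/(nh^{d})$ and $\sum_{j}b_{sj}^{2}\leq C$. By
Assumption \ref{a:design}(ii), each column of $A_{j}$ has at most one
nonzero entry for each $h\in H$. The squared entries of $A_{j}$ thus sum
to at most $p\sum_{h\in H}C/(nh^{d})$, and this geometric sum is at most
$C/(nh_{\min}^{d})$. Next, the Cauchy--Schwarz inequality in each column
gives
\[
\sum_{j}\|A_{j}^{T}x\|^{2}\leq|H|\sum_{s,j}b_{sj}^{2}x_{s}^{2}
\leq C\|x\|^{2}\log n .
\]
So $|x^{T}(\hat\Omega-\Omega)x|\leq
C\|x\|^{2}(\log n)\max_{j}\|\hat\Sigma_{j}-\Sigma_{j}\|$, and Assumption
\ref{a:var} applies.
\end{proof}

Both $(nh_{\min}^{3d})^{-1/6}$ and $(n^{-\kappa}\log n)^{1/2}$ are of
smaller order than $1/(L\sqrt{\log n})$, the first by Assumption
\ref{a:rate} and the second because $L\leq\sqrt{\log n}$. I can
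therefore choose a noise level $\sigma=\sigma_{n}\to0$ with
\[
\sigma L\sqrt{\log n}\to0,\qquad\sigma^{6}nh_{\min}^{3d}\to\infty,
\qquad\sigma^{2}\geq n^{-\kappa}\log n .
\]
By Lemma \ref{lem:weights}, the event
$\cE=\{\|\hat\Omega-\Omega\|\leq\sigma^{2}\}$ has probability tending to
one. On $\cE$ we have $|r_{s}^{-2}-1|\leq\sigma^{2}$, and hence
$|r_{s}-1|\leq\sigma$, for all $s$. For a large enough constant
$C_{0}\geq1$, set
\[
\delta=C_{0}\Big[(\sigma L\sqrt{\log n})^{1/2}
+(\sigma^{6}nh_{\min}^{3d})^{-1/2}+\sup_{\cG}P(\cE^{c})\Big]\to0 .
\]
Finally, let $W\sim N(0,\Omega+\sigma^{2}I)$ and
$F_{D}(t)=P\{T_{D}(W)\leq t\}$.

\begin{lem}\label{lem:key}
For every nonempty $D\subset S$, the function $F_{D}$ is Lipschitz with
constant $CL$, and for all $t$,
\begin{align*}
|P\{T_{D}(\pm\hat Z)\leq t\}-F_{D}(t)|&\leq\delta,\\
|P^{*}\{T_{D}(\hat Z^{*})\leq t\}-F_{D}(t)|&\leq\delta
\quad\text{on }\cE .
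\end{align*}
\end{lem}

\begin{proof}
Conditioning on $\xi$ and applying Lemma \ref{lem:anti} gives the
Lipschitz constant $C\sqrt{\log n}$. If $\beta>0$, the formula
$F_{D}(t)=E[g_{0}((\max_{D}W_{s}-t)/\beta)]$ gives the constant
$C/\beta$ as well.

Let $R$ be one of $Z$, $-Z$, $Z^{*}$, and let $\hat R_{s}=r_{s}R_{s}$.
In the third case, fix data in $\cE$ and read $P$ as $P^{*}$. Take an
independent noise vector
\[
\eta\sim N(0,\sigma^{2}I)\ \text{ if }R=\pm Z,\qquad
\eta\sim N(0,\sigma^{2}I+\Omega-\hat\Omega)\ \text{ if }R=Z^{*}.
\]
The last matrix has eigenvalues in $[0,2\sigma^{2}]$ by the definition
of $\cE$. Let $\tau=d_{TV}(R+\eta,W)$. If $R=Z^{*}$, then $\tau=0$. If
$R=\pm Z$, apply Lemma \ref{lem:tv} with $U_{j}=\pm A_{j}\varepsilon_{j}$
and $G_{j}=A_{j}e_{j}$, where $e_{j}\sim N(0,\Sigma_{j})$. Since
$E\|\varepsilon_{j}\|^{3}+E\|e_{j}\|^{3}\leq C$, Lemma \ref{lem:weights}
yields
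\[
\tau\leq Cn\sigma^{-3}(nh_{\min}^{d})^{-3/2}
=C(\sigma^{6}nh_{\min}^{3d})^{-1/2}.
\]

It remains to pass from $R+\eta$ to $\hat R$. Their difference has
coordinates $(r_{s}-1)(R_{s}+\eta_{s})-r_{s}\eta_{s}$. On $\cE$, its sup
norm $\Delta$ is therefore at most
$\sigma\|R+\eta\|_{\infty}+2\|\eta\|_{\infty}$. For $u>0$, Markov's
inequality and Lemma \ref{lem:anti}(i) give
\begin{align*}
P\{\Delta>u\}
&\leq P(\cE^{c})+\tau+P\{\sigma\|W\|_{\infty}>u/2\}
+P\{\|\eta\|_{\infty}>u/4\}\\
&\leq P(\cE^{c})+\tau+C\sigma\sqrt{\log n}/u .
\end{align*}
Since $|T_{D}(\hat R)-T_{D}(R+\eta)|\leq\Delta$,
\[
|P\{T_{D}(\hat R)\leq t\}-F_{D}(t)|\leq P\{\Delta>u\}+\tau+CLu .
\]
With $u=(\sigma\sqrt{\log n}/L)^{1/2}$, the right side is at most
$\delta$.
\end{proof}

\subsection{Proof of the Theorem}\label{sub:proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Since $W$ has a positive density, $F_{D}$ is strictly increasing. Let
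$q_{D}$ be its inverse, with $q_{D}(\lambda)=-\infty$ for $\lambda\leq0$
and $q_{D}(\lambda)=\infty$ for $\lambda\geq1$. By (\ref{eq:c}) and the
second bound in Lemma \ref{lem:key},
\begin{equation}\label{eq:quant}
q_{D}(\lambda-\delta)\leq c_{D}(\lambda)\leq q_{D}(\lambda+\delta)
\quad\text{on }\cE .
\end{equation}
The outer terms are nonrandom and $P(\cE^{c})\leq\delta$. So the first
bound in Lemma \ref{lem:key} gives, for every nonrandom nonempty $D$ and
every $\lambda\in(0,1)$,
\begin{equation}\label{eq:level}
|P\{T_{D}(\hat Z)\leq c_{D}(\lambda)\}-\lambda|\leq3\delta .
\end{equation}

\emph{The plug-in test.} The weights are nonnegative, so under the null
hypothesis $\hat f_{s}/\hat V_{s}\leq\hat Z_{s}$ for all $s$, with
equality if $f\equiv0$. Both claims follow from (\ref{eq:level}) with
$D=S$ and $\lambda=1-\alpha$.

\emph{The RMS test.} Define the nonrandom objects
\[
q=q_{S}(1-\gamma-\delta),\qquad k=q+\beta,\qquad
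D=\{s\in S:f_{s}/V_{s}>-k\}.
\]
Since $\gamma<1/4$, we have $1/2<F_{S}(q)\leq P\{W_{s}\leq k\}$, so
$k>0$. Also $\delta\leq1-F_{S}(q)\leq P\{\|W\|_{\infty}>q\}$, so
Markov's inequality and $\beta\leq C$ give
$k\leq C\sqrt{\log n}/\delta$. Thus $L\sigma k\leq C\delta$ by the
definition of $\delta$. By Lemma \ref{lem:key}, each of the two events
\[
\cE_{\pm}=\cE\cap\{T_{S}(\pm\hat Z)\leq q-\sigma k\}
\]
then has probability at least $1-\gamma-C\delta$.

On $\cE_{-}$, every $s\in D$ is selected. Indeed,
$\hat Z_{s}\geq-k+\sigma k$ and $f_{s}/\hat V_{s}>-r_{s}k\geq-k-\sigma k$,
so by (\ref{eq:quant}),
\[
\hat f_{s}/\hat V_{s}>-2k\geq-2(c_{S}(1-\gamma)+\beta).
\]

On $\cE_{+}$, no $s\notin D$ causes a rejection. Indeed,
$f_{s}/\hat V_{s}\leq-r_{s}k\leq-k+\sigma k$, so
\[
\hat f_{s}/\hat V_{s}-\beta\xi\leq q-k=-\beta\leq c^{RMS}.
\]
The last inequality is trivial if $S^{RMS}$ is empty. Otherwise it holds
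because (\ref{eq:c}) gives
$1/2\leq1-\alpha+2\gamma\leq\Phi(c^{RMS}+\beta)$, where $\Phi$ is the
standard normal distribution function.

Hence, under the null hypothesis, a rejection on $\cE_{+}\cap\cE_{-}$
requires that $D$ be nonempty and that
\[
T_{D}(\hat Z)>c^{RMS}\geq c_{D}(1-\alpha+2\gamma).
\]
By (\ref{eq:level}), the rejection probability is at most
\[
2(\gamma+C\delta)+(\alpha-2\gamma+3\delta)=\alpha+o(1).
\]

Finally, let $f\equiv0$. Then $D=S$ because $k>0$, so $S^{RMS}=S$ on
$\cE_{-}$. By (\ref{eq:level}), the acceptance probability is at most
$(1-\alpha+2\gamma+3\delta)+(\gamma+C\delta)$, which tends to $1-\alpha$
if $\gamma_{n}\to0$.
\end{proof}

\end{document}
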